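# Counting the Crowd: The Exact Critical Mass for Planting a Signal in Gaussian Data Under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who coordinate the data they give a platform can teach its model to respond to a signal of their choosing. Experiments show that this takes more participants when the platform trains with Differentially Private Stochastic Gradient Descent (DP-SGD). They leave open how much of the increase is due to privacy and how much to the training method.

We answer this question in a high-dimensional limit. Inputs are Gaussian, the signal is additive with i.i.d. coordinates from any centered finite-variance law, and the collective's size is proportional to the dimension. Under truncated concentrated differential privacy, we bound the success of every learner by a scalar optimization problem in which privacy is a budget of Fisher information. When only the collective uses the target label, a near-linear-time learner comes arbitrarily close to the bound. This determines the critical mass, including its leading constant.

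Within this model, adding Gaussian noise to the sum of the reports and then post-processing is optimal if and only if the signal is Gaussian. For a signal made of random signs, the critical mass per dimension grows only as $\log(1/\mu)$ when the privacy parameter $\mu$ tends to zero. DP-SGD with a fixed sampling rate and standard accounting needs order $1/\mu$, for every architecture and any number of epochs.

## 1 Introduction

People affected by a learning system often have one means of influencing it, which is the data they supply. Hardt et al. [16] showed that a small group can use this to great effect. If its members add a common pattern to their inputs and report a common label, the model learns to associate the two. Firms, meanwhile, adopt differential privacy to limit how much any one person's data can matter.

Solanki, Bhange, Aïvodji and Creager [20] asked how these developments interact. On text, image and tabular data, they found that stronger privacy in DP-SGD raises the *critical mass*, the smallest collective that succeeds. They also raised the possibility that a firm could use privacy as a pretext for resisting its users.

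Judging such a pretext requires knowing how large a collective privacy itself demands. The theorem in [20] bounds success from below for one algorithm, so it cannot show that any loss is unavoidable. Group privacy applies to every algorithm, but it ignores both the signal and the dimension. Memorization bounds [13] take both into account for particular signals, but only up to constant or logarithmic factors.

This paper computes the critical mass against the most responsive private learner. We assume Gaussian inputs and an additive signal with i.i.d. coordinates, and let the dimension tend to infinity. Our learners know the law of the signal, but not the signal, and require that only the collective use the target label. Our impossibility results allow any labels.

We make three contributions.

- **An exact formula.** For every centered finite-variance signal law, one scalar function gives the optimal success and the critical mass (Theorem 3.2 and Corollary 3.3). It governs both kinds of success considered in [20]: distance in parameter space and accuracy on signal-bearing inputs.
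- **When adding noise is optimal.** One DP-SGD step on a linear model, followed by the best post-processing, is optimal among all private learners exactly when the signal is Gaussian. Gaussian signals are also the unique worst choice for the collective (Theorem 3.4).
- **An exponential gap.** For sign patterns, the optimal critical mass is logarithmic in the inverse privacy parameter. For DP-SGD with any architecture and a fixed sampling rate, it is at least linear (Theorem 4.1).

## 2 Background

This section fixes the notions of success and privacy used below.

### 2.1 Collective Action

*Planting a Signal.* In the feature-label strategy of [16], each of $k$ members replaces a record $(x,y)$ by $(g(x),y^*)$. The transformation $g$ is the signal and $y^*$ is the target label.

*Definition of Success.* The collective wants the classifier $f$ to return $y^*$ on fresh inputs that carry the signal. A constant classifier would do so trivially, so we subtract the rate on clean inputs:
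$$S=\Pr[f(g(x))=y^*]-\Pr[f(x)=y^*].$$

*Critical Mass.* For a target $S^*$, the critical mass $k^*$ is the least $k$ at which some private learner has $S\ge S^*$. Dividing by the population size gives the fraction $\alpha^*$ used in [16, 20].

### 2.2 Privacy-preserving Training

Two datasets are neighbors if one is obtained by adding a record to the other. As in the experiments of [20], privacy is accounted through the Rényi divergences $D_\lambda$. Throughout, $d$ is the input dimension.

**Definition 2.1.** A learner $\mathcal A$ is *$\mu$-private* if, for all neighbors $D,D'$,
$$D_\lambda(\mathcal A(D)\,\|\,\mathcal A(D'))\le \lambda\mu^2/2\qquad\text{for all }1<\lambda\le d^{1/3}.$$

This is truncated concentrated differential privacy [7]. It implies $(\varepsilon,\delta)$-privacy with $\varepsilon=\mu^2/2+\mu\sqrt{2\ln(1/\delta)}$, provided $1+\sqrt{2\ln(1/\delta)}/\mu\le d^{1/3}$. Our bounds on general learners use only the limit $\lambda\to1$, so any smaller cutoff than $d^{1/3}$ gives the same answers.

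DP-SGD [1] runs for $T$ steps. At step $\tau$, each record joins the batch $\mathcal B_\tau$ independently with probability $q$, and the algorithm computes
$$O_\tau=\sum_{z\in\mathcal B_\tau}h_\tau(z)+\mathcal N(0,\sigma^2I).$$
Here $h_\tau$ is the clipped gradient divided by the clipping threshold. We allow $h_\tau$ to be any map into a Euclidean unit ball, chosen using $O_1,\dots,O_{\tau-1}$. The final model may be any function of the outputs. This covers every architecture, loss and update rule.

A run is *calibrated to $\mu$* if $q\sqrt T/\sigma\le\mu$. Standard accounting, which covers all iterates and worst-case gradients, cannot certify $\mu$-privacy otherwise. Indeed, a record with $\|h_\tau\|=1$ shifts the mean by $q$, which costs at least $q^2/(2\sigma^2)$ per step in KL divergence by (F1) in Appendix A.1.

## 3 Collective Action against the Best Private Learner

### 3.1 Problem Setup

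Clean inputs are distributed as $\mathcal N(0,I_d)$. The collective draws a pattern $v\in\mathbb R^d$ with i.i.d. coordinates from a law $\nu$ of mean zero and variance one. Its signal is
$$g(x)=x+sv,\qquad s=r/\sqrt d,$$
which has norm about $r$. Its members report $(X_i,y^*)$, where $X_i=sv+Z_i$ and the $Z_i$ are independent standard Gaussian vectors. The rest of the dataset is arbitrary, but independent of $v$ and the reports.

The learner may know $\nu$, $r$ and $k$. It must be private on all datasets, and it may output any classifier $f$. We also consider an estimate $\hat v$ of the collective's target parameter $v$, with *steering error*
$$\mathcal E=\mathbb E\|\hat v-v\|^2/d.$$
Both $S$ and $\mathcal E$ average over $v$, the data and the learner's randomness. We say that the label is *exclusive* if only members use $y^*$.

The answer involves one scalar experiment. Let $V\sim\nu$ and $Y=\sqrt t\,V+Z$, where $Z$ is an independent standard Gaussian. Write $p_t$ for the density of $Y$, and let $\operatorname{mmse}(t)=\mathbb E(V-\mathbb E[V\mid Y])^2$.

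**Definition 3.1.** A *channel* is a conditional distribution $K(u\mid y)$ on a finite alphabet that is positive and smooth in $y$. For $U\sim K(\cdot\mid Y)$, put
$$\iota_K(y)=\sum_u\frac{(\partial_yK(u\mid y))^2}{K(u\mid y)},\qquad \operatorname{cost}_t(K)=\mathbb E\,\iota_K(Y),\qquad \operatorname{val}_t(K)=\mathbb E\big[\mathbb E[V\mid U]^2\big].$$
Define
$$G(t,J)=\sup\{\operatorname{val}_t(K):\operatorname{cost}_t(K)\le J\}.$$
A channel is *regular* if it is constant outside a bounded interval.

Thus $G$ is the largest share of the variance of $V$ that a channel can reveal while carrying at most $J$ units of Fisher information about $Y$ on average.

Finally, let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Put $\Psi(u)=2\Phi(u/2)-1$, the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(u,1)$.

### 3.2 Theoretical Results

**Theorem 3.2.** *Fix $\nu$ and $r,\mu,\kappa>0$. Let $d\to\infty$ with $k/d\to\kappa$, and put $t=\kappa r^2$ and $J=\kappa\mu^2$.*

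*(i) Every sequence of $\mu$-private learners satisfies*
$$\limsup S\le\Psi\big(r\sqrt{G(t,J)}\big),\qquad \liminf\mathcal E\ge1-G(t,J).$$

*(ii) Suppose the label is exclusive. For every $\xi>0$, there is a regular channel for which Algorithm 1 is $\mu$-private and within $\xi$ of both bounds for all large $d$.*

**Corollary 3.3.** *Suppose the label is exclusive and $0<S^*<\Psi(r)$. Put $G^*=(\Psi^{-1}(S^*)/r)^2$. Then $k^*/d$ converges to the unique solution $\kappa^*$ of*
$$G(\kappa^*r^2,\ \kappa^*\mu^2)=G^*.$$

The two arguments of $G$ separate two benefits of recruiting. Each new member improves the evidence about the pattern, and also adds $\mu^2$ to the total Fisher information that the learner may release. Part (i) has a version for $(\varepsilon,\delta)$-private learners, given in Appendix A.9.

---

**Algorithm 1** Coordinatewise private release

*Public parameters:* $k$ and a regular channel $K$ with $c:=\operatorname{cost}_t(K)<J$. Set $B=\ln d$, $\zeta=(J-c)/4$, $\beta=\|\iota_K'\|_\infty B^3/\sqrt k$ and $\gamma=d^{-1/3}/2$.

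1. Keep the inputs labeled $y^*$ and clip their coordinates to $[-B,B]$. Call the results $x_i$, and set $Y=k^{-1/2}\sum_ix_i$.
2. Define the *load* $L(x)=d^{-1}\sum_j\iota_K(Y_j)x_j^2$. Let $w(x)$ equal $1$ if $L(x)\le c+2\zeta$ and $0$ if $L(x)\ge c+3\zeta$, interpolating linearly in between.
3. Let $n(D)$ be the least integer $n\ge0$ such that at most $n$ inputs have load above $c+\zeta+n\beta$. Set $\eta(D)=(1+\gamma)^{n(D)}/d$.
4. With probability $1-e^{-\eta(D)}$, abort and return $\hat v=0$ and a constant classifier.
5. Set $\tilde Y=k^{-1/2}\sum_iw(x_i)x_i$, and draw $U_j\sim K(\cdot\mid\tilde Y_j)$ independently.
6. Return $\hat v_j=\mathbb E[V\mid U=U_j]$, and predict $y^*$ exactly when $\langle\hat v,x\rangle>r\sqrt d\operatorname{val}_t(K)/2$.

---

On typical data, the algorithm just applies $K$ to each coordinate of $Y$. The load measures a record's privacy loss, and Steps 2–4 control that loss on all other datasets.

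For comparison, the *one-step learner* takes one full-batch DP-SGD step on the loss $-\mathbf 1[y=y^*]\langle\theta,x\rangle$, with clipping threshold $\sqrt d+\ln d$ and $\sigma=1/\mu$. It may then post-process arbitrarily. It is a Gaussian mechanism and is $\mu$-private.

**Theorem 3.4.** *In the setting of Theorem 3.2 with an exclusive label, the best limiting success and steering error of the one-step learner are obtained by replacing $G$ with*
$$G_{\rm add}(t,J)=1-\operatorname{mmse}\Big(\frac{tJ}{1+J}\Big).$$
*For all $t,J>0$,*
$$G(t,J)\ \ge\ G_{\rm add}(t,J)\ \ge\ \frac{tJ}{1+J+tJ}.$$
*If $\nu$ is Gaussian, both inequalities are equalities. For every other $\nu$, the first is strict.*

*Impact of the Collective's Size.* For Gaussian patterns, the optimal success is asymptotically $\Psi(\Delta)$, where
$$\frac1{\Delta^2}=\underbrace{\frac1{r^2}}_{\text{test noise}}+\underbrace{\frac d{kr^4}}_{\text{sampling noise}}+\underbrace{\frac{d^2}{k^2\mu^2r^4}}_{\text{privacy}}.$$
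No $\mu$-private learner improves on this, even in the constant of the last term.

*Impact of the Privacy Parameter.* Let $\kappa_0=G^*/(r^2(1-G^*))$ be the non-private critical ratio for Gaussian patterns. Solving for $\kappa^*$ gives
$$\kappa^*=\frac{\kappa_0}2+\sqrt{\frac{\kappa_0^2}4+\frac{\kappa_0}{\mu^2}}.\tag{1}$$
For example, take $r=10$, $S^*=0.9$ and $\mu=0.2$, which gives $\varepsilon\approx1$ at $\delta=10^{-5}$. Privacy then multiplies the limiting critical mass by about $144$.

*Impact of the Pattern.* At a given signal norm, every non-Gaussian law has a critical ratio strictly below (1). The next section shows how large the saving can be.

## 4 Privacy Cost Analysis

The economic model in [20] takes the cost of mobilizing a collective to be inversely proportional to the privacy parameter. Equation (1) supports that choice for Gaussian patterns, against every learner. For sign patterns, the same scaling describes DP-SGD but greatly overstates what privacy requires.

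**Theorem 4.1.** *Let $\nu$ be uniform on $\{-1,1\}$, and fix $r$ and $0<S^*<\Psi(r)$.*

*(i) As $\mu\to0$, the critical ratio of Corollary 3.3 satisfies*
$$\kappa^*=\frac{4\ln(1/\mu)+O(\ln\ln(1/\mu))}{r^2}.$$

*(ii) There is $c_1>0$, depending only on $r$ and $S^*$, with the following property. Fix $q\in(0,1]$, then take $\mu$ sufficiently small, and then take $d$ sufficiently large. No run of DP-SGD with sampling rate $q$ that is calibrated to $\mu$ reaches success $S^*$ with $k\le c_1d/\mu$ members.*

By Theorem 3.4, the one-step learner attains order $d/\mu$.

The gap comes from the order in which noise is removed and added. For a sign pattern, the coordinates of $Y$ gather near $\pm\sqrt t$. A channel that reports their signs is sensitive to its input only near zero, where roughly an $e^{-t/2}$ share of the coordinates lie. Algorithm 1 pays only for that share. DP-SGD adds its noise to a sum before any nonlinear function of that sum can be computed.

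## 5 Discussion

### 5.1 A Benchmark for Privacy Pretexts

Corollary 3.3 identifies the part of a collective's burden that a privacy guarantee explains. Within the model, any further burden comes from the firm's choice of learner. For Gaussian patterns, DP-SGD need add nothing. For sign patterns under strong privacy, it is responsible for almost all of the burden.

### 5.2 Limitations

The results are asymptotic, and Theorem 4.1 takes $d\to\infty$ before $\mu\to0$. They rely on Gaussian inputs and independent pattern coordinates, so they are not numerical predictions for natural images or text. If non-members also use $y^*$, the impossibility results hold but may not be tight. We do not determine the sharp constant under $(\varepsilon,\delta)$-privacy. For non-Gaussian patterns, we also leave it open when all Rényi orders are constrained.

## 6 Related Works

### 6.1 Collective Action

Hardt et al. [16] introduced the framework, and Ben-Dov et al. [4] showed that success depends on the learning algorithm. Solanki et al. [20] posed the question studied here and supplied the experimental evidence for a trade-off.

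### 6.2 Data Poisoning

Signal planting has the form of a backdoor attack. Ma et al. [19] limit the effect of poisoning through group privacy, and Jagielski et al. [17] use poisoning to audit DP-SGD. Group privacy rules out collectives of size $o(1/\mu)$, whereas the critical mass here is proportional to $d$.

### 6.3 Private Machine Learning

The closest earlier bounds are those of Feldman, Kornowski and Lyu [13]. They determine, up to logarithmic factors, the memorization needed to recognize a Gaussian or Boolean cluster, and they note that privacy lower bounds follow. They also observe that memorization becomes almost unnecessary in the Boolean case once the sample is large enough. A recent preprint [23] develops this route to privacy lower bounds further. Dwork, Tankala and Zhang [12] obtain sharp high-dimensional asymptotics for particular private algorithms. Theorem 3.2 gives the sharp optimum over all private algorithms and all pattern laws in its model.

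Several of our tools have known sources. Bounding a score one record at a time is the fingerprinting method [9, 11], and it has been combined with Fisher information in [8]. Fisher information also measures the privacy cost of additive noise at small sensitivity [2]. Algorithm 1 draws on propose-test-release [10], stable filtering [21], individual accounting [14] and the doubly exponential tails used in [7]. The channel in Theorem 4.1(i) is posterior sampling, whose privacy is studied in [22].

The proof of Theorem 4.1(ii) follows the distributed data processing argument of Braverman et al. [6] and uses an inequality of Jayram [18]. Asi et al. [3] prove selection lower bounds for adaptive noisy sums by relating them to local protocols, which is close to our splitting of the noise among groups.

## 7 Conclusion

For additive signals in high-dimensional Gaussian data, concentrated privacy limits a collective exactly as a budget of Fisher information would. This fixes the critical mass and shows when DP-SGD attains it. Natural next questions concern correlated features and members who must be found among other users with the same label.

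## A Proofs

### A.1 Preliminaries

We condition on the non-members' data throughout. Let $M$ be the learner's output, and let $v_{-j}$ be the pattern without coordinate $j$. Define the *overlap*
$$Q=\frac1d\sum_{j=1}^d\mathbb E\big[\mathbb E[v_j\mid M,v_{-j}]^2\big].$$
We use three facts.

**(F1)** If $P_0$ is a standard Gaussian law and $F$ is $\ell$-Lipschitz, then $(\mathbb E_PF-\mathbb E_{P_0}F)^2\le2\ell^2\,\mathrm{KL}(P\|P_0)$ [5]. In particular, the mean of $P$ has squared norm at most $2\,\mathrm{KL}(P\|P_0)$.

**(F2)** Suppose $(V,U)$ and $(V,U')$ are within total variation distance $\tau$, with $V\sim\nu$. Then their minimum mean-square errors for $V$ differ by an amount that tends to zero with $\tau$, uniformly in $U$ and $U'$.

To see this, let $\bar V$ be $V$ clipped to $[-B,B]$. Passing to $\bar V$ changes each root error by at most $\|V-\bar V\|_2$. For $\bar V$, the squared errors differ by at most $4B^2\tau$. Now take $B$ large and then $\tau$ small.

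In particular, $\operatorname{mmse}(t)$ is continuous on $[0,\infty)$. It is also strictly decreasing [15].

**(F3)** If $P,P'$ are equivalent, $u=\ln(dP/dP')$ and $\lambda>1$, then
$$D_\lambda(P\|P')\le\tfrac\lambda2\,\mathbb E_{P'}\big[u^2e^{\lambda|u|}\big].$$
Indeed, bounding the derivative of the left side gives $e^{\lambda u}-1-\lambda(e^u-1)\le\frac12\lambda(\lambda-1)u^2e^{\lambda|u|}$. Integrate against $P'$ and use $\ln(1+x)\le x$.

### A.2 The Scalar Problem

**Lemma A.1.**

*(a) $G$ is continuous on $(0,\infty)^2$. The supremum is unchanged if restricted to regular channels of cost strictly below $J$.*

*(b) $G$ is nondecreasing in both arguments and concave in $J$.*

*(c) $tJ/(1+J+tJ)\le G_{\rm add}(t,J)\le G(t,J)\le1-\operatorname{mmse}(t)$.*

*(d) The map $\kappa\mapsto G(\kappa r^2,\kappa\mu^2)$ increases strictly from $0$ to $1$.*

*Proof.* (a) Fix $(t_0,J_0)$ and $\xi\in(0,1)$. Choose $R$ so that $16/R^2<\xi J_0/2$ and $\Pr[|Y|>R]<\xi$ at $t_0$. Let $\vartheta$ be smooth, with $\vartheta=0$ on $[-R,R]$, $\vartheta=\pi/2$ outside $[-2R,2R]$ and $|\vartheta'|\le2/R$.

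Given $K$, define $K^\sharp$ in two steps. First replace the output by a new symbol with probability $\sin^2\vartheta(y)$. Then replace the result by a uniform symbol with probability $\xi$. The channel $K^\sharp$ is regular, and direct differentiation gives
$$\iota_{K^\sharp}\le(1-\xi)\big(\iota_K\cos^2\vartheta+4\vartheta'^2\big).$$

Let $(t,J)$ and $(t',J')$ lie in a sufficiently small neighborhood of $(t_0,J_0)$, chosen independently of $K$. If $\operatorname{cost}_{t'}(K)\le J'$, then
$$\operatorname{cost}_t(K^\sharp)\le(1-\xi)\Big(J'\max_{|y|\le2R}\frac{p_t(y)}{p_{t'}(y)}+\frac{16}{R^2}\Big)<J.$$
Moreover, the laws of $(V,U)$ under $(t',K)$ and $(t,K^\sharp)$ are within $3\xi$ in total variation. Both claims follow from (F2).

(b) Monotonicity in $J$ is immediate. Mixing two channels on disjoint alphabets averages their costs and values, which gives concavity.

For $t'>t$, put $\rho=\sqrt{t/t'}$ and precede a regular channel by $y\mapsto\rho y+\mathcal N(0,1-\rho^2)$. The new channel has the same value at $t'$ as the old one had at $t$. By Cauchy–Schwarz, its cost is at most $\rho^2$ times the old cost.

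(c) The first inequality uses the best linear estimator, and the last holds because $V\to Y\to U$ is a Markov chain. For the middle one, the observation $Y+\mathcal N(0,1/J)$ has cost $J$ and value $G_{\rm add}$. Quantize it into finitely many intervals. This does not increase the cost, by Cauchy–Schwarz. The value converges as the partition is refined, by martingale convergence.

(d) The limits follow from (c). Let $t'>t$ and $J'>J$. The function $G(t',\cdot)$ is concave and is at least $G(t,J)$ at $J$. By (c), it tends to $1-\operatorname{mmse}(t')>G(t,J)$ at infinity. Hence $G(t',J')>G(t,J)$. ∎

### A.3 Privacy Bounds Fisher Information

We need a bound on the Fisher information about the *sum of the reports*. This can be infinite even for a private learner. Adding a few reports that the learner never sees removes the difficulty at no asymptotic cost.

**Lemma A.2.** *Let $k\ge1$, $n=\lceil\sqrt k\rceil$ and $t'=(k+n)s^2$. Every $\mu$-private learner satisfies $Q\le G(t',k\mu^2/d)$.*

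*Proof.* First suppose that one record is a function of $W\sim\mathcal N(0,I_d)$ and all others are fixed. Comparing with the dataset that omits this record gives $I(W;M)\le\mu^2/2$. By (F1),
$$\mathbb E\,\|\mathbb E[W\mid M]\|^2\le\mu^2.\tag{2}$$

Now draw $n$ further reports with the same pattern, and let $\bar X$ be their average. Put
$$Y=\frac{\sum_{i\le k}X_i+n\bar X}{\sqrt{k+n}},\qquad \Sigma=\frac{\sum_{i\le k}(X_i-\bar X)}{\sqrt{k+n}}.$$
Each pair $(v_j,Y_j)$ follows the scalar experiment at $t'$.

The vector $X_i-\bar X$ has law $\mathcal N(0,(1+1/n)I_d)$. It is independent of $\mathcal G_i=(v,X_{-i},X_i+n\bar X)$, because the relevant Gaussian covariances vanish. Given $\mathcal G_i$, it determines $X_i$, and all other records are fixed. Since $\mathcal G_i$ determines $(Y,v)$, inequality (2) and Jensen's inequality give
$$\mathbb E\,\|\mathbb E[X_i-\bar X\mid M,Y,v]\|^2\le(1+1/n)\mu^2.$$
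By the triangle inequality in $L^2$, and because $k/n\le n$,
$$\mathbb E\,\|\mathbb E[\Sigma\mid M,Y,v]\|^2\le\frac{k^2(1+1/n)}{k+n}\,\mu^2\le k\mu^2.\tag{3}$$

Given $Y_j=y$ and $v_j$, the column $(X_{1j},\dots,X_{kj})$ is Gaussian with mean $y\mathbf 1/\sqrt{k+n}$ and covariance $I_k-\mathbf 1\mathbf 1^\top/(k+n)$. This law is nondegenerate and does not depend on $v_j$. The derivative of its log-density in $y$ is
$$\frac{\sqrt{k+n}}{n}\sum_{i\le k}\Big(X_{ij}-\frac y{\sqrt{k+n}}\Big)=\Sigma_j.$$

Let $U_j$ be a finite-valued function of $(M,v_{-j})$, with values of probability zero discarded. Different coordinates are independent, so $U_j$ depends on $(v_j,Y_j)$ only through this column. Therefore $v_j\to Y_j\to U_j$ is a Markov chain.

The function $K_j(u\mid y)=\Pr[U_j=u\mid Y_j=y]$ is a Gaussian average of a bounded function, so it is smooth and positive. Differentiating under the integral gives
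$$\partial_y\ln K_j(u\mid y)=\mathbb E[\Sigma_j\mid U_j=u,\ Y_j=y].$$
Jensen's inequality and (3) now yield $\sum_j\operatorname{cost}_{t'}(K_j)\le k\mu^2$. By Lemma A.1(b),
$$\frac1d\sum_j\operatorname{val}_{t'}(K_j)\le G(t',k\mu^2/d).$$
Taking $U_j$ to be increasingly fine quantizations of $\mathbb E[v_j\mid M,v_{-j}]$ proves the lemma. ∎

### A.4 Overlap Bounds Success

**Lemma A.3.** *Every learner satisfies $\mathcal E\ge1-Q$ and $S\le\Psi(r\sqrt Q)+o(1)$. The error term depends only on $\nu$, $r$ and $d$.*

*Proof.* The first claim holds because revealing $v_{-j}$ can only help in estimating $v_j$.

For the second, suppose first that $|v_j|\le B$ for a constant $B$. Let $X=sv+Z$ be a fresh input, and let $\mathcal F_j=\sigma(M,v_{\le j},Z_{\le j})$. In this proof, subscripts on $X$ and $Z$ denote coordinates. Let $\nu_j$ be the law of $v_j$ given $(M,v_{<j})$, with mean $m_j$ and variance $c_j$. Given $\mathcal F_{j-1}$, the coordinate $X_j$ has density $\rho_j\varphi$, where
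$$\rho_j(x)=\int e^{swx-s^2w^2/2}\,\nu_j(dw).$$

Put $\mathcal L=\sum_j\ln\rho_j(X_j)$. Reweighting by $e^{-\mathcal L}$ preserves the law of $M$ and makes each $X_j$ standard Gaussian given $\mathcal F_{j-1}$. It therefore turns $X$ into a clean input independent of $M$. Hence
$$S=\mathbb E\big[\mathbf 1[f(X)=y^*]\,(1-e^{-\mathcal L})\big]\le\mathbb E\,(1-e^{-\mathcal L})_+.$$

Taylor's theorem in $s$ gives
$$\ln\rho_j(x)=sm_jx+\tfrac{s^2}2\big(c_jx^2-c_j-m_j^2\big)+O_B\big(s^3(1+|x|)^3\big).$$
Substituting $x=sv_j+Z_j$, we obtain
$$\ln\rho_j(X_j)=sm_jZ_j+\tfrac{s^2}2m_j^2+s^2\Big[m_j(v_j-m_j)+\tfrac{c_j}2(Z_j^2-1)\Big]+O_B\big(s^3(1+|Z_j|)^3\big).$$
The bracketed terms are martingale differences with bounded variance. Thus $\mathcal L$ differs from
$$\mathcal L_0=s\langle m,Z\rangle+s^2\|m\|^2/2$$
by $O_B(s^2\sqrt d+s^3d)=O_{B,r}(d^{-1/2})$ in $L^1$.

The vector $Z$ is independent of $m$, so $\mathbb E(1-e^{-\mathcal L_0})_+=\mathbb E\,\Psi(s\|m\|)$. The function $\Psi$ is increasing and concave on $[0,\infty)$, and $\mathbb E\|m\|^2\le dQ$. This expectation is therefore at most $\Psi(r\sqrt Q)$. Since $u\mapsto(1-e^{-u})_+$ is 1-Lipschitz, the bounded case follows.

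In general, replace $v$ in the test input alone by its coordinatewise clipping $\bar v$, and put $\tau=\|v_1-\bar v_1\|_2$. This changes $S$ by at most $\mathbb E\,\Psi(s\|v-\bar v\|)\le r\tau$. Repeat the argument with $\nu_j$ the conditional law of $\bar v_j$. Now $(\mathbb E\|m\|^2/d)^{1/2}\le\sqrt Q+\tau$, so
$$S\le\Psi(r\sqrt Q)+2r\tau+O_{B,r}(d^{-1/2}).$$
Let $B\to\infty$ slowly with $d$. ∎

### A.5 Privacy and Accuracy of Algorithm 1

**Lemma A.4.** *If $k/d\to\kappa$, Algorithm 1 is $\mu$-private for all large $d$.*

*Proof.* Constants may depend on $K$, $\zeta$ and $\kappa$. All estimates are uniform over neighbors $D,D'$ and orders $1<\lambda\le d^{1/3}$. Note that $\lambda\gamma\le1/2$. By regularity, $\ln K$ and its derivatives are bounded. We may assume that the differing record has label $y^*$.

Passing from $D$ to $D'$ moves each $Y_j$ by at most $B/\sqrt k$, and hence each load by at most $\beta$. If $n$ meets the condition of Step 3 for one dataset, then $n+1$ meets it for the other. Thus $|n(D)-n(D')|\le1$. Write $\eta=\eta(D)$ and $\eta'=\eta(D')$.

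*The decision to abort.* The function $1-e^{-x}$ is concave and vanishes at zero, so the log-likelihood ratio of aborting is at most $\gamma$ in absolute value. That of continuing is at most $|\eta-\eta'|\le\gamma\eta'$. By (F3), this decision has divergence at most
$$\tfrac\lambda2\gamma^2\big(e^{1/2}+\eta'^2e^{-\eta'/2}\big)=\lambda\cdot o(1).$$

*Case 1: $\eta'>d^2$.* On any outcome $(U_1,\dots,U_d)$, the full log-likelihood ratio satisfies $|u|\le\gamma\eta'+O(d)$. Hence $\lambda|u|\le3\eta'/4$ for large $d$. These outcomes have total probability $e^{-\eta'}$ under $D'$. Applying (F3) to the entire outcome gives
$$D_\lambda\le\tfrac\lambda2\big(\gamma^2e^{1/2}+\eta'^2e^{-\eta'/4}\big)=\lambda\cdot o(1).$$

*Case 2: $\eta'\le d^2$.* Now $n(D),n(D')\le n_0=O(d^{1/3}\ln d)$, and $(n_0+1)\beta\le\zeta$ for large $d$. All but at most $n_0$ of the common records therefore have weight one in both datasets. Each remaining weight changes by at most $\beta/\zeta$.

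Let $x$ be the extra input, and let $Y$, $L$ and $w$ refer to the larger dataset. The difference $\Delta_j$ between the two values of $\tilde Y_j$ satisfies
$$\sqrt k\,\Delta_j=w(x)x_j+O(n_0\beta B)=w(x)x_j+O(d^{-1/7}).$$
Both values of $\tilde Y_j$ lie within $(n_0+1)B/\sqrt k=O(d^{-1/7})$ of $Y_j$.

The log-likelihood ratio $u_j$ of $U_j$ is $O(|\Delta_j|)$, so $\lambda|u_j|=o(1)$. Taylor's theorem gives
$$\mathbb E\,u_j^2\le\Delta_j^2\big(\iota_K(Y_j)+O(d^{-1/7})\big).$$
Apply (F3) to each coordinate and add. Step 5 has divergence at most
$$\frac\lambda2(1+o(1))\,\frac dk\,\big(w(x)^2L(x)+o(1)\big)\le\frac\lambda2\cdot\frac{c+3\zeta+o(1)}\kappa.$$
Composing with the decision to abort adds $\lambda\cdot o(1)$. Since $c+3\zeta<J=\kappa\mu^2$, the lemma follows. ∎

**Lemma A.5.** *If $k/d\to\kappa$, the label is exclusive and $\operatorname{val}_t(K)>0$, then Algorithm 1 has $\mathcal E\to1-\operatorname{val}_t(K)$ and $S\to\Psi(r\sqrt{\operatorname{val}_t(K)})$.*

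*Proof.* With probability $1-o(1)$, we have $s\|v\|\le2r$ and $\max_{i,j}|Z_{ij}|\le3\sqrt{\ln d}$. In that event nothing is clipped.

For fixed $i$, the terms $\iota_K(Y_j)x_{ij}^2$ are i.i.d. over $j$ and bounded by $O(B^2)$. Removing record $i$ from $Y_j$ changes each by at most $\beta$. After this removal, the two factors are independent given $v_j$, and $\mathbb E[x_{ij}^2\mid v_j]\le1+s^2v_j^2$. Each term therefore has mean at most $c+o(1)$.

By Hoeffding's inequality and a union bound over $i$, all loads are at most $c+\zeta$ with probability $1-o(1)$. Then all weights are one, $n(D)=0$, and the algorithm continues with probability $e^{-1/d}$.

Consequently $(v_j,U_j)_{j\le d}$ is within $o(1)$ in total variation of $d$ independent copies of $(V,U)$ at parameter $ks^2\to t$. By the law of large numbers, $\|\hat v\|^2/d$ and $\langle\hat v,v\rangle/d$ both converge in probability to $\operatorname{val}_t(K)$. The claim about $\mathcal E$ follows because the $\hat v_j$ are bounded and $\|v\|^2/d$ is uniformly integrable. Both error probabilities of the linear classifier tend to $\Phi(-r\sqrt{\operatorname{val}_t(K)}/2)$, which gives the claim about $S$. ∎

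### A.6 Proof of Theorem 3.2 and Corollary 3.3

Part (i) follows from Lemmas A.2 and A.3 and the continuity of $G$. For part (ii), Lemma A.1(a) supplies regular channels of cost below $J$ with values arbitrarily close to $G(t,J)>0$. Apply Lemmas A.4 and A.5.

By Lemma A.1(a,d), $\kappa^*$ exists and is unique. For $\kappa>\kappa^*$, part (ii) gives $k^*\le\lceil\kappa d\rceil$ for large $d$. For $\kappa<\kappa^*$, monotonicity and Lemma A.2 give $Q\le G(\kappa r^2,\kappa\mu^2)+o(1)$ uniformly over $k\le\kappa d$. Lemma A.3 then gives $S<S^*$ for all such $k$ when $d$ is large. ∎

### A.7 Proof of Theorem 3.4

*The one-step learner.* With probability $1-o(1)$, no report has norm above $\sqrt d+\ln d$. After rescaling, the noisy gradient is therefore within $o(1)$ in total variation, jointly with $v$, of
$$k^{-1/2}\sum_iX_i+\mathcal N\big(0,(1/J+o(1))I_d\big).$$
This observation has independent coordinates. By (F2), the overlap tends to $G_{\rm add}$, and Lemma A.3 bounds every post-processing. Quantizing the coordinates and applying Step 6 of Algorithm 1 approaches these bounds, as in Lemma A.5. The displayed inequalities of the theorem are Lemma A.1(c).

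*Gaussian patterns.* Here $Y\sim\mathcal N(0,1+t)$. Take a channel of cost at most $J$, and put $\hat Y=\mathbb E[Y\mid U]$. We use van Trees' argument.

The score $\partial_y\ln(p_t(y)K(u\mid y))$ has second moment at most $J+1/(1+t)$. By integration by parts, its product with $Y-\hat Y$ has mean $-1$. Cauchy–Schwarz gives $\mathbb E(Y-\hat Y)^2\ge(J+1/(1+t))^{-1}$. Since $\mathbb E[V\mid U]=\sqrt t\,\hat Y/(1+t)$,
$$\operatorname{val}_t(K)\le\frac t{(1+t)^2}\Big(1+t-\frac1{J+1/(1+t)}\Big)=\frac{tJ}{1+J+tJ}.$$

*Other patterns.* We have $p_t'(y)/p_t(y)=\sqrt t\,\mathbb E[V\mid Y=y]-y$. If this conditional mean were affine, then $p_t$ would be Gaussian, and hence so would $\nu$. For non-Gaussian $\nu$, the functions $1$, $y$ and $\mathbb E[V\mid Y=y]$ are therefore linearly independent. So there is a smooth, compactly supported $b$ with
$$\mathbb E\,b(Y)=\mathbb E[Yb(Y)]=0,\qquad\mathbb E[Vb(Y)]=1.$$
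Gaussian integration by parts gives $\mathbb E\,b'(Y)=\mathbb E[Zb(Y)]=-\sqrt t$.

Let $K_0(u\mid y)$ be the density of $\mathcal N(y,1/J)$, and let $a(u)=\mathbb E[V\mid U=u]$ under $K_0$. The function $a$ is strictly increasing, since its derivative is a positive multiple of the conditional variance.

Take a nonzero, nonnegative, smooth bump $\psi$, and set $A(u)=\psi(u-1)-\psi(u)$. Then $\int A=0$, $\int uA>0$ and $\int aA>0$. For small $\xi>0$,
$$K_\xi(u\mid y)=K_0(u\mid y)+\xi A(u)b(y)$$
is a positive conditional density, and it leaves the marginal of $U$ unchanged. At $\xi=0$, the derivative of its value is $2\int aA>0$. The derivative of its cost is
$$\mathbb E\int A(u)\big[2J(u-Y)b'(Y)-J^2(u-Y)^2b(Y)\big]\,du=-2J\sqrt t\int uA(u)\,du<0.$$
For small $\xi$, the cost is below $J$ and the value is above $G_{\rm add}$. Quantizing as in Lemma A.1(c) gives $G>G_{\rm add}$. ∎

### A.8 Proof of Theorem 4.1

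Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. If $V$ is a uniform sign and $U$ has law $P_\pm$ given $V=\pm1$, then
$$\mathbb E\big[\mathbb E[V\mid U]^2\big]=\int\frac{(dP_+-dP_-)^2}{2(dP_++dP_-)}\le H^2(P_+,P_-).\tag{4}$$

**Part (i).** Here $J=t\mu^2/r^2$ and $p_t(y)=\varphi(y)e^{-t/2}\cosh(\sqrt t\,y)$. In particular, $\mathbb E\operatorname{sech}^2(\sqrt t\,Y)\le e^{-t/2}$.

The channel $K(\pm1\mid y)=(1\pm\tanh(\sqrt t\,y))/2$ has $\iota_K(y)=t\operatorname{sech}^2(\sqrt t\,y)$. Its cost is thus at most $te^{-t/2}$, and its value is at least
$$(\mathbb E[VU])^2=\big(\mathbb E\tanh^2(\sqrt t\,Y)\big)^2\ge1-2e^{-t/2}.$$
At $t=4\ln(r/\mu)$ it is feasible, and its value exceeds $G^*$ for small $\mu$. Hence $t^*:=\kappa^*r^2\le4\ln(r/\mu)$.

Conversely, take any channel. By (4), convexity of $H^2$ and Cauchy–Schwarz,
$$\operatorname{val}_t(K)\le\mathbb E\,H^2\big(K(\cdot\mid Z+\sqrt t),K(\cdot\mid Z-\sqrt t)\big)\le\frac{\sqrt t}2\int\iota_K(y)\Pr\big[|Z-y|\le\sqrt t\big]\,dy.$$
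We have $p_t(y)\ge\varphi(|y|-\sqrt t)/2$. Bound the probability by $1$ when $|y|\le\sqrt t$, and by $e^{-(|y|-\sqrt t)^2/2}$ otherwise. In both cases it is at most $2\sqrt{2\pi}\,e^{t/2}p_t(y)$. Therefore
$$G(t,J)\le\sqrt{2\pi t}\;e^{t/2}J.$$
At $t=t^*$, this gives $t^*\ge4\ln(r/\mu)-3\ln t^*-O(1)$. Together with the upper bound, this proves (i).

**Part (ii).** Put $c_0=\min\{1,r\sqrt{G^*}/40\}$ and $c_1=c_0/r^2$, and suppose $k\le c_1d/\mu$. Let $m$ be the largest power of two not exceeding $\mu^{-3/2}$. For small $\mu$, calibration gives $\sigma^2\ge q^2/\mu^2\ge m$.

*Splitting the noise.* Divide the members into $m$ groups of nearly equal sizes $k_a$. Then
$$t_a:=k_as^2\le\bar t:=\frac{c_0}{m\mu}+s^2\le2\sqrt\mu+s^2,$$
and we may assume $\bar t\le1/8$.

Condition on the non-members' sampling indicators and on any randomness used to choose the maps $h_\tau$. At each step, let each group publish its own batch sum plus independent noise of variance $\sigma^2/m$. The resulting transcript $\Pi$ determines the original run, so it suffices to bound the overlap of $\Pi$.

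Removing one member changes one step by at most $q^2(e^{m/\sigma^2}-1)\le2q^2m/\sigma^2$ in $\chi^2$ divergence, and hence in KL divergence. The reports are independent given $v$, so the chain rule gives
$$I(X_1,\dots,X_k;\Pi\mid v)\le\sum_iI(X_i;\Pi\mid X_{-i},v)\le2km\mu^2.$$
Let $Z_{aj}$ be the normalized sum of group $a$'s input noise in coordinate $j$, and put $I_{aj}=I(Z_{aj};\Pi\mid v)$. Empty groups contribute nothing. The $Z_{aj}$ are independent standard Gaussians, so
$$\sum_{a,j}I_{aj}\le2km\mu^2.\tag{5}$$

*Reducing to one group.* Fix $v$ and $j$. For $A\subseteq[m]$, let $P_A$ be the law of $\Pi$ when the groups in $A$ use $-v_j$ in place of $v_j$. Its density is a product with one factor per group, and each factor depends only on the transcript and that group's pattern. For disjoint $A,A'$, it follows that $H(P_A,P_{A'})=H(P_\varnothing,P_{A\cup A'})$. Jayram's inequality [18] then gives
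$$H^2(P_\varnothing,P_{[m]})\le4\sum_aH^2(P_\varnothing,P_{\{a\}}).\tag{6}$$

For completeness, here is its proof. Vectors in a Hilbert space satisfy $\sum_{1\le a<b\le n}\|u_a-u_b\|^2\le n\sum_a\|u_a-u_0\|^2$. So merging $n$ disjoint sets along a random perfect matching multiplies $\sum_AH^2(P_\varnothing,P_A)$ by at most $n/(n-1)$ in expectation. Iterate, and use $\prod_{l\ge1}(1-2^{-l})^{-1}<4$.

*Bounding one group.* We have $dP_{\{a\}}/dP_\varnothing=\mathbb E[\Lambda\mid\Pi,v]$, where
$$\Lambda=\exp\big(-2\sqrt{t_a}\,v_jZ_{aj}-2t_a\big).$$
The squared Hellinger distance is at most the variance of this likelihood ratio. Write $\Lambda=\min(\Lambda,e)+(\Lambda-e)_+$. The first term is $2e\sqrt{\bar t}$-Lipschitz in $Z_{aj}$, so (F1) applies to it. For the second, taking $p=1/(4\bar t)\ge2$ gives
$$\mathbb E(\Lambda-e)_+^2\le e^{2-p}\,\mathbb E\Lambda^p=e^{2-p+2t_ap(p-1)}\le e^{2-1/(8\bar t)}.$$
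Averaging over $v$, we obtain
$$\mathbb E\,H^2(P_\varnothing,P_{\{a\}})\le16e^2\,\bar t\,I_{aj}+2e^{2-1/(8\bar t)}.\tag{7}$$

*Combining the bounds.* Inequalities (4)–(7) give
$$Q\le128e^2\,\bar t\,m\mu^2\,\frac kd+8m\,e^{2-1/(8\bar t)}.$$
As $d\to\infty$, the first term is at most $128e^2c_0^2/r^2+o(1)\le0.6\,G^*+o(1)$. The second is at most $8\mu^{-3/2}e^{2-1/(16\sqrt\mu)}+o(1)$. For small $\mu$ and large $d$, we therefore have $Q\le0.7\,G^*$, uniformly over all runs. Lemma A.3 gives $S<S^*$. ∎

### A.9 Theorem 3.2 under Approximate Privacy and without Privacy

*Approximate Privacy.* Theorem 3.2(i) holds for $(\varepsilon,\delta)$-private learners with fixed $\varepsilon>0$ and $\delta=o(1/d)$, if $\mu$ is replaced by $\sinh(2\varepsilon)$. Only inequality (2) needs a new proof, and by quantization we may assume that $M$ is finite-valued.

Let $\ell(w,M)$ be the likelihood ratio of $M$ given $W=w$ to its marginal. These two laws are $(2\varepsilon,\delta')$-indistinguishable, where $\delta'=(1+e^\varepsilon)\delta$. Let $\tilde\ell$ be $\ell$ clipped to $[e^{-2\varepsilon},e^{2\varepsilon}]$. With $W$ and $M$ drawn independently, $\mathbb E_M|\ell-\tilde\ell|\le2\delta'$ for every $w$, and $\mathbb E_W|\ell-\tilde\ell|\le2$ for every output.

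The posterior mean of $W$ is $\mathbb E_W[W\tilde\ell]+\mathbb E_W[W(\ell-\tilde\ell)]$. By Bessel's inequality, the norm of the first term is at most the standard deviation of $\tilde\ell$, which is at most $\sinh(2\varepsilon)$. By Cauchy–Schwarz, the second term has mean squared norm at most $4\delta'd=o(1)$.

*No Privacy.* The sum of the reports is sufficient for $v$, so every learner has $Q\le1-\operatorname{mmse}(ks^2)$. By Lemma A.1(c), $G(t,J)\to1-\operatorname{mmse}(t)$ as $J\to\infty$. With Lemma A.3, this shows that letting $\mu\to\infty$ in Theorem 3.2 gives the exact non-private optimum. For Gaussian patterns, it gives the ratio $\kappa_0$ in (1).
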